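\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\eps}{\varepsilon}

\title{Elliptic Dirichlet Problems on Semialgebraic Domains\\ of Fixed Dimension Are Solvable in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Corners, cusps, cracks and material interfaces make the solutions of elliptic partial differential equations (PDEs) singular. When solutions are represented by polynomials, this loss of regularity causes a complexity blowup. It is natural to ask whether such geometries are also hard for arbitrary algorithms.

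We show that, in each fixed dimension, they are not. We consider Dirichlet problems for symmetric, uniformly elliptic second-order systems, with an optional convex polynomial lower-order term of fixed subcritical degree. The domain is any bounded open semialgebraic set, and the coefficients are bounded semialgebraic functions, possibly discontinuous. Both are part of the input and are defined over the rationals. We approximate the solution to accuracy $2^{-N}$ in $H^1$ in time polynomial in $N$, in the number, the degrees and the bit lengths of the defining polynomials, and in the bounds on the coefficients and their ellipticity.

The proof constructs Lipschitz deformations that depend holomorphically on a parameter and preserve the geometry outside a set of exponentially small measure, with polynomial control of the constants. They lead to surrogate spaces of polynomial dimension, on which a discrete gradient flow finds the solution.
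\end{abstract}

\section{Introduction}

A numerical solver for a partial differential equation (PDE) receives a geometry, coefficients and a requested accuracy. The geometry is usually assembled from polynomial or rational patches, and its corners, edges and material interfaces make the solution singular. The basic complexity question is whether $N$ correct bits of the solution can nevertheless be obtained in time polynomial in $N$ and in the length of the input.

Suarez Cardona, Boche and Kutyniok \cite{SBK} study the complexity of PDE solutions through variational losses and their discrete gradient flows. They obtain polynomial-time computability for analytic solutions on the hypercube. For non-analytic solutions they obtain a complexity blowup, in the sense that no sequence of polynomials converges exponentially. They stress that this conclusion depends on the representation. For the Poisson equation they impose compatibility conditions at the corners, and they leave open how the regularity of the domain affects the complexity.

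In this work we answer that question for all semialgebraic domains, that is, for all domains described by polynomial inequalities. A special case of our main result, Theorem~\ref{thm:main}, concerns
\begin{equation}\label{eq:poisson}
-\Delta u=f\ \text{ in }\Omega,\qquad u-g\in H^1_0(\Omega).
\end{equation}
Fix the dimension $d$. There is one algorithm that reads an open semialgebraic set $\Omega\subseteq(-1,1)^d$, polynomials $f,g$ and a point $x\in\Omega$, all over $\Q$, and returns $u(x)$ to accuracy $2^{-N}$ in time polynomial in $N$ and the input length. Here polynomials are written as full lists of coefficients. The boundary may have any number of pieces of any degree. It may have cusps, cracks and exponentially narrow gaps.

The idea is as follows. From the input and $N$ we compute a polynomial $Q$. Let $t\mapsto\gamma(t)$ be a holomorphic chart that avoids the zeros of $Q$. We construct bi-Lipschitz maps $\varphi_t$ of the whole space, holomorphic in $t$, such that
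\[
\varphi_t(\gamma(0))=\gamma(t).
\]
For real $t$ they preserve the domain and its interfaces outside a set of exponentially small measure. The minimizer of the loss pulled back by $\varphi_t$ is holomorphic in $t$, so $u\circ\gamma$ is close to a polynomial of moderate degree. Polynomially many charts cover almost all of the domain, and this gives a small surrogate space.

The difficulty is to construct $\varphi_t$ for $t$ in a ball of inverse polynomial radius. We do this by induction on the dimension of a complex variety. In each variety we place polynomially many level sets, which are dense on the scale at which the variety is flat. A deformation that preserves these level sets cannot drift away from the variety, and can therefore be corrected so as to preserve it.

\section{Related Work}

In the model of Ko and Friedman \cite{Ko}, the data of a PDE are arbitrary polynomial-time computable functions. Such data can encode counting problems. Accordingly, the Poisson problem on a ball characterizes $\#P$ \cite{KSZ}, and the Laplace and diffusion equations exhibit complexity blowup \cite{BBK}. For linear evolution equations there are $\#P$ and $PSPACE$ bounds \cite{KPSZ}. A polynomial-space algorithm for planar Dirichlet problems appears in \cite{BBY}. Notions of polynomial time for integrable functions are compared in \cite{BSZ}.

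For piecewise analytic data, $hp$ finite element methods converge at a root-exponential rate on curvilinear polygons \cite{BG} and on three-dimensional polyhedra \cite{CDN,SS}. For a semilinear problem on a polygon, accuracy $\eps$ is reached with $O(|\log\eps|^7)$ operations \cite{HHSW}. These results concern a fixed domain with specified types of singularities, and their constants depend on that domain. We treat arbitrary semialgebraic singularities in every fixed dimension and bound the dependence on the domain polynomially.

Several ideas in the proof come from earlier work. Lipschitz deformations of singular sets are the subject of \cite{Mos,Par,Val}. In particular, extending a deformation from a lower skeleton and projecting it onto the next one is the scheme of Mostowski \cite{Mos}. Those works do not provide holomorphic dependence or polynomial constants, and we do not use their theorems. Our covering by charts is an elementary algorithmic form of the analytic parametrizations of Yomdin \cite{Yom} and Binyamini and Novikov \cite{BN}. We also use it to compute volumes, for which \cite{LMS} gives a different high-precision method. Deducing analyticity from a family of changes of variables is the parameter trick of \cite{Ang}, and is related to shape holomorphy \cite{CSZ}. Our boundary estimate combines pointwise Hardy inequalities \cite{Haj} with Agmon-type weights, as in \cite{Dav}.

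\section{Contributions}

All results below hold in a fixed dimension.
\begin{itemize}
\item \textbf{Polynomial-time solvability with the geometry as input.} Theorem~\ref{thm:main} solves the uniformly elliptic Dirichlet problems of Definition~\ref{def:problem} in polynomial time. It assumes no regularity of the semialgebraic domain or of the solution.
\item \textbf{Holomorphic deformations with polynomial constants.} Theorem~\ref{thm:motion} constructs the maps $\varphi_t$ for an arbitrary polynomial. This is the main new tool, and it does not involve PDEs.
\item \textbf{No blowup caused by semialgebraic singularities.} Corollary~\ref{cor:poisson} treats the Poisson equation on every bounded open semialgebraic domain, without compatibility conditions. It includes data given by exponentially convergent polynomial-time sequences of polynomials, as in \cite{SBK}.
\end{itemize}

\section{Variational Framework}

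We fix integers $d\ge2$, $m\ge1$ and $q\ge2$ with $(d-2)q<2d$. The letters $C,c$ denote positive constants, and $\poly(\cdot)$ denotes a polynomial bound. They depend only on $d,m,q$ and may change from line to line. Time means the number of steps of a deterministic Turing machine.

Input polynomials have rational coefficients and are written densely, with all coefficients up to the degree listed in binary. A semialgebraic set is given by a Boolean combination of sign conditions on such polynomials. A semialgebraic function is given by its graph. The \emph{size} of an object is the length of its description.

\begin{definition}\label{def:problem}
A \emph{semialgebraic forward problem} consists of an integer $\kappa\ge1$, an open semialgebraic set $\Omega\subseteq(-1,1)^d$, and a loss
\begin{equation}\label{eq:loss}
\cL[v]=\int_\Omega\Big(\tfrac12A(x)Jv\cdot Jv+W(x,v)-F(x)\cdot Jv\Big)dx,\qquad Jv:=(v,\nabla v),
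\end{equation}
on $H^1_0(\Omega;\R^m)$. The matrix $A(x)$ is symmetric and satisfies
\[
A(x)(z,\xi)\cdot(z,\xi)\ge|\xi|^2/\kappa\qquad\text{for all }(z,\xi)\in\R^m\times\R^{m\times d}.
\]
The function $W(x,\cdot)$ is a convex polynomial of degree at most $q$. The entries of $A$ and $F$ and the coefficients of $W$ are called the \emph{coefficients} of $\cL$. They are semialgebraic functions bounded in modulus by $\kappa$. The \emph{size} $n$ of the problem is $\kappa$ plus the sizes of $\Omega$ and of the coefficients.
\end{definition}

By the Poincar\'e and Sobolev inequalities, $\cL$ is a continuous polynomial on $H^1_0$ and is strongly convex with modulus $1/\poly(n)$. It has a unique minimizer $u^*$, and $\|u^*\|_{H^1}\le\poly(n)$. Functions in $H^1_0$ are extended by zero.

Next we recall the facts from effective algebraic geometry that we need.

\begin{proposition}\label{prop:eff}
Suppose that the number of variables, free or quantified, is bounded by a constant.
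\begin{enumerate}
\item[(a)] Quantifier elimination over $\R$, cylindrical decompositions with formulas for their cells, greatest common divisors and resultants can be computed in polynomial time \cite{BPR}. So can quantifier elimination over $\C$ \cite{CG}.
\item[(b)] A real number defined by a first-order formula of size $n$ can be approximated to accuracy $2^{-N}$ in time $\poly(n,N)$. If it is nonzero, its modulus lies between $2^{-\poly(n)}$ and $2^{\poly(n)}$. This follows from (a) and the standard root bounds.
\item[(c)] If $S\subset\R^d$ is semialgebraic of size $n$ and dimension at most $d-k$, then
\[
|\{x\in B(y,r):\dist(x,S)<s\}|\le\poly(n)\,s^kr^{d-k}\qquad(0<s\le r)
\]
for every $y$ \cite[Chapter 5]{YC}.
\end{enumerate}
\end{proposition}

We add to $\Omega$ all points at which $\partial\Omega$ has local dimension at most $d-2$. The enlarged set is open, and Proposition~\ref{prop:eff}(a) computes it. The added set has finite $(d-2)$-dimensional measure and hence zero capacity, so $H^1_0$ is unchanged. Thus \emph{we assume that $\partial\Omega$ has local dimension $d-1$ everywhere}. Outside the original domain we set $A=I$, $W=0$ and $F=0$. We write
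\[
\delta(x)=\dist(x,\R^d\setminus\Omega),\qquad\Omega_\eps=\{\delta>\eps\}.
\]

The next two lemmas show that sufficiently small changes of the problem can be neglected. Their proofs are in Appendix~\ref{app:A}.

\begin{lemma}\label{lem:cut}
For every $N$ there is $K=\poly(n,N)$ with the following properties. In time $\poly(n,N)$ one can compute a semialgebraic function $\chi:\R^d\to[0,1]$ with compact support in $\Omega_{2^{-K}}$ such that
\[
\Lip\chi\le2^K,\qquad\|(1-\chi)u^*\|_{H^1}\le2^{-N}.
\]
Moreover, $\|Ju^*\|_{L^2(E)}\le2^{-N}$ whenever $|E|\le2^{-K}$.
\end{lemma}

\begin{lemma}\label{lem:stab}
For all $\Lambda\ge\kappa$ and $N$ there is $K=\poly(n,\Lambda,N)$ with the following property. Let $D$ be open with $\Omega_{2^{-K}}\subseteq D\subseteq\Omega$. Let $\tilde\cL$ be a functional of the form \eqref{eq:loss} on $H^1_0(D)$ whose coefficients are measurable, bounded by $\Lambda$, and within $2^{-K}$ of those of $\cL$ in $L^1(D)$. Assume that
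\[
\int_D\tilde AJv\cdot Jv\ge\Lambda^{-1}\|v\|_{H^1}^2\qquad\text{for all }v\in H^1_0(D).
\]
Then every critical point $\tilde u$ of $\tilde\cL$ with $\|\tilde u\|_{H^1}\le\Lambda$ satisfies $\|\tilde u-u^*\|_{H^1}\le2^{-N}$.

Furthermore, $\|u^*(\cdot+h)-u^*\|_{H^1}\le2^{-N}$ for $|h|\le2^{-\poly(n,N)}$.
\end{lemma}

\section{Holomorphic Deformations}

In this section we construct the maps $\varphi_t$. Let $B_r$ be the ball of radius $r$ about $0$ in $\C^d$.

\begin{definition}
A \emph{motion of radius $r\le1$} is a family of maps $\varphi_t:\C^d\to\C^d$, $t\in B_r$, which is holomorphic in $t$ and satisfies
\[
\varphi_0=\id,\qquad\varphi_{\bar t}(\bar x)=\overline{\varphi_t(x)},\qquad\Lip(\varphi_t-\id)\le|t|/r.
\]
A holomorphic map $\gamma:B_1\to\C^d$ is \emph{$(Q,M)$-admissible} if it is real at real points, $|\gamma|\le4d$ and $|Q\circ\gamma|\ge2^{-M}$. The motion \emph{follows} $\gamma$ if $\varphi_t(\gamma(0))=\gamma(t)$ for all $t\in B_r$.
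\end{definition}

A motion need not be holomorphic in $x$. Motions occur only in the analysis and are never computed.

\begin{theorem}\label{thm:motion}
Let $P\in\Q[x_1,\dots,x_d]$ be nonconstant and of size at most $n$. There are a nonzero polynomial $Q$, computable in time $\poly(n)$, and a set $Z\subseteq[-2,2]^d$ of measure at most $2^{-n}$ with the following property. Every $(Q,M)$-admissible map is followed by a motion $\varphi$ of radius $1/\poly(n,M)$ such that
\[
|P(\varphi_t(x))|\ge2^{-\poly(n)}\qquad\text{for all $t$ and all }x\in[-2,2]^d\setminus Z.
\]
\end{theorem}

To prove the theorem we need three lemmas. For $M\ge1$, call a function \emph{$M$-tame} if it vanishes identically or if its modulus lies in $[2^{-M},2^M]$ everywhere.

\begin{lemma}\label{lem:harnack}
Let $f$ be holomorphic and $M$-tame on $\{\|t\|<r\}$, for some norm on $\C^k$, and let $0<\eps\le1$. Then $|f(t)-f(0)|\le\eps|f(0)|$ for $\|t\|\le\eps r/(10M)$.
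\end{lemma}

\begin{proof}
If $f\not\equiv0$, apply the Borel--Carath\'eodory inequality to $\log(f/f(0))$ on complex lines through $0$.
\end{proof}

\begin{lemma}\label{lem:roots}
Let $R\in\Q[b,T]$ be nonzero and of size $n$, where $b\in\C^j$ and $j$ is bounded. One can compute in time $\poly(n)$ a nonzero $\Delta\in\Q[b]$ such that $\{R=0\}$ is a finite unbranched covering of $\{\Delta\ne0\}$, possibly empty, and the following holds. Along any holomorphic map from a convex domain into $\{|b|\le2^M,\ |\Delta(b)|\ge2^{-M}\}$, the distinct roots of $R(b,\cdot)$ are holomorphic. These roots, their differences and their first partial derivatives with respect to $b$ are $\poly(n,M)$-tame.
\end{lemma}

\begin{proof}
Let $R_0$ be the square-free part of $R$ as a polynomial in $T$. Multiply the leading coefficient of $R$, the discriminant of $R_0$, and the resultants of $G$ and $R_0/\gcd(R_0,G)$ for the nonzero $G$ among $T,\partial_{b_1}R_0,\dots,\partial_{b_j}R_0$. Near a point where this product $\Delta$ is nonzero, the roots are holomorphic and distinct. Each listed quantity is there either zero-free or identically zero. Its nonzero values over the stated compact set therefore form a compact subset of $\C\setminus\{0\}$. Proposition~\ref{prop:eff}(b) bounds their least and greatest modulus.
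\end{proof}

We call $\Delta$, and any nonzero multiple of polynomial size, a \emph{discriminant} of $R$. The next lemma provides the level sets. For a polynomial $\Delta$, let $\Delta^\sharp$ be the product of all its nonzero partial derivatives of all orders, including $\Delta$ itself.

\begin{lemma}\label{lem:net}
Let $\Delta\in\Q[b_1,\dots,b_j]$, $1\le j\le d$, be nonconstant and of size at most $n$. Put
\[
\mathcal K=\{b\in\C^j:|b|\le2^n,\ |\Delta^\sharp(b)|\ge2^{-n}\}.
\]
There is a positive $\poly(n)$-tame function $\rho$ on $\mathcal K$ with the following property. Given $\eta\in\{1,\frac12,\frac13,\dots\}$, one can compute in time $\poly(n,1/\eta)$ a nonconstant $\Psi\in\Q[b]$, having no common zero with $\Delta$, such that for every $b\in\mathcal K$:
\begin{enumerate}
\item[(a)] $|\Delta(b+h)|\ge|\Delta(b)|/3\ge2^{-\poly(n)}$ for $|h|\le\rho(b)$;
\item[(b)] $\Psi$ has a zero within $\eta\rho(b)$ of $b$;
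\item[(c)] if $z:B_r\to\{\Psi=0\}$ is holomorphic, $|z|\le2^M$ and $|z(0)-b|\le\rho(b)$, then
\[
|\Delta(z(t)+h)|\ge|\Delta(b)|/3\qquad\text{for }|t|\le r/\poly(n,M),\ |h|\le\rho(b).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mathcal D$ be the set of nonzero derivatives of $\Delta$, so that $|\mathcal D|\le\poly(n)$. Where $\Delta^\sharp\ne0$, define
\[
1/\rho_0=\max_{g\in\mathcal D,\ l\le j}|\partial_lg/g|,\qquad\rho=\rho_0/(16d).
\]
On $\mathcal K$ each $g\in\mathcal D$ is bounded above by $2^{\poly(n)}$ in modulus, and the product is bounded below. Hence each $g$, and also $\rho$, is $\poly(n)$-tame there. Since $|\partial^\alpha g|\le\rho_0^{-|\alpha|}|g|$, Taylor's formula gives
\begin{equation}\label{eq:taylor}
|g(b+h)/g(b)-1|\le e^{1/4}-1<\tfrac13\qquad(g\in\mathcal D,\ \Delta^\sharp(b)\ne0,\ |h|\le4\rho(b)).
\end{equation}
This proves (a).

Let $\mathcal G=\{\Delta^\sharp\}\cup\{g\Delta^\sharp:g\in\mathcal D\}$. For $b\in\mathcal K$ choose $g$ and $l$ that attain the maximum above. One of $G=\Delta^\sharp$ and $G=g\Delta^\sharp$ satisfies $|\partial_lG/G|\ge1/(2\rho_0)$ at $b$. By \eqref{eq:taylor}, the function
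\[
s\longmapsto\log\big(G(b+s\rho(b)e_l)/G(b)\big)
\]
is holomorphic and bounded by $\poly(n)$ on the unit disc. Its derivative at $0$ has modulus at least $1/(32d)$. By Rouch\'e's theorem, its image of $\{|s|\le\eta\}$ contains the disc of radius $\eta/\poly(n)$ about $0$.

All the values $G(b)$ lie in an annulus $2^{-\poly(n)}\le|\zeta|\le2^{\poly(n)}$. Choose in this annulus a conjugation-invariant set $\mathcal N$ of Gaussian rationals that is $\eta/\poly(n)$-dense in the metric $|d\zeta|/|\zeta|$. Its cardinality and bit lengths can be taken to be $\poly(n,1/\eta)$. Then
\[
\Psi=\prod_{G\in\mathcal G}\prod_{\zeta\in\mathcal N}(G-\zeta)
\]
satisfies (b) and has no common zero with $\Delta$.

In (c), one factor $G\circ z-\zeta$ vanishes identically. As before, every $g\circ z$ is then $\poly(n,M)$-tame. By Lemma~\ref{lem:harnack} and \eqref{eq:taylor}, we have $\frac12\le|g(z(t))/g(b)|\le2$ for $|t|\le r/\poly(n,M)$. Thus $\rho(z(t))\ge\rho(b)/4$, and \eqref{eq:taylor} at the point $z(t)$ gives (c).
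\end{proof}

The following proposition is the core of the construction.

\begin{proposition}\label{prop:ind}
Let $0\le j<d$. Let $X_1,\dots,X_s\subset\C^d$ be algebraic sets, each empty or of pure dimension $j$, given by rational equations of total size at most $n$. One can compute in time $\poly(n)$ a nonzero $Q\in\Q[x]$ such that every $(Q,M)$-admissible $\gamma$ is followed by a motion $\varphi$ of radius $1/\poly(n,M)$ with this property: for each $k$, every point of $X_k$ of norm at most $2^n$ lies within $2^{-n}$ of a point $x$ such that $\varphi_t(x)\in X_k$ for all $t$.
\end{proposition}

\begin{proof}
Put $X=\bigcup_kX_k$ and $x_0=\gamma(0)$. We use the Whitney extension operator \cite[Chapter VI]{Ste}. It extends a Lipschitz map from a closed subset of $\C^d$ and increases the Lipschitz constant by a factor at most $C$. Each extended value is a fixed finite convex combination of given values, so holomorphic dependence on $t$ is preserved. Averaging with the conjugate family restores the symmetry required of a motion. By the Schwarz lemma, a symmetric holomorphic family on $B_r$ with $\varphi_0=\id$ and $\Lip(\varphi_t-\id)\le C$ is a motion of radius $r/C$.

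Let $j=0$. Compute nonzero polynomials $R_i(x_i)$ that vanish on $X$, and put $Q=\prod_iR_i$. For $x\in X$ the functions $\gamma_i-x_i$ are zero-free and $\poly(n,M)$-tame. Lemma~\ref{lem:harnack} gives $|\gamma(t)-x_0|\le|x_0-x|$ for $|t|\le1/\poly(n,M)$. So the displacement that is $0$ on $X$ and $\gamma(t)-x_0$ at $x_0$ is $1$-Lipschitz, and we extend it.

Now let $j\ge1$, and assume the proposition for $j-1$.

\medskip\noindent\emph{Step 1: Sheets and good points.}
For every $I\subset\{1,\dots,d\}$ with $|I|=j$ and every $i\notin I$, elimination gives a nonzero polynomial $R_{I,i}(x_I,x_i)$ that vanishes on $X$. Let $\Delta_I(x_I)$ be a nonconstant common discriminant of the $R_{I,i}$, $i\notin I$. Over $\{\Delta_I\ne0\}$, their common zero set is an unbranched covering. Since $X$ has pure dimension $j$, it is there a union of components of this covering. Thus $X$ is locally a union of disjoint holomorphic graphs over $\C^I$, which we call \emph{sheets}. The coordinates of a sheet are roots of the $R_{I,i}$.

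Call $x\in X$ \emph{good} if $|x|\le2^{n+1}$ and, for some $I$, we have $|\Delta_I^\sharp(x_I)|\ge2^{-n_1}$ and all first partial derivatives of the sheet through $x$ have modulus at most $1$ at $x_I$. The good points are smooth points of $X$ and form a compact, conjugation-invariant set.

A generic point of $X_k$ of norm at most $2^{n+1}$ is good for large $n_1$. Indeed, choose $I$ so that the Pl\"ucker coordinate of the tangent space is largest, and use Cramer's rule. By compactness there is a positive threshold $2^{-n_1}$ for which every point of $X_k$ of norm at most $2^n$ lies within $2^{-n}$ of a good point of $X_k$. The supremum of such thresholds in $(0,1]$ is first-order definable. By Proposition~\ref{prop:eff}(b) we may take $n_1=\poly(n)$.

\medskip\noindent\emph{Step 2: The lower-dimensional sets.}
Apply Lemma~\ref{lem:net} to each $\Delta_I$, with a size parameter $\poly(n)\ge\max\{n_1,n+1\}$ and a number $\eta=1/\poly(n)$ that is fixed in Step 3. We obtain $\rho_I$ and $\Psi_I$. The sets
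\[
Y_I=X\cap\{\Psi_I(x_I)=0\}
\]
lie over $\{\Delta_I\ne0\}$, so they are empty or of pure dimension $j-1$. Apply the induction hypothesis to them with a sufficiently large size parameter $\poly(n)$, and let $Q'$ be the resulting polynomial. Define
\[
Q=Q'\prod_{I,i}R_{I,i}.
\]
Along a $(Q,M)$-admissible $\gamma$, each factor of $Q$ has modulus at least $2^{-M-\poly(n)}$. Hence the induction hypothesis provides a motion $\psi$ that follows $\gamma$. Below we shrink its radius several times by factors $\poly(n,M)$ that do not depend on the point considered.

\medskip\noindent\emph{Step 3: The sheets near a good point move with $\psi$.}
Let $x$ be good. Fix a corresponding $I$ and put $\rho=\rho(x):=\rho_I(x_I)$. By Lemmas~\ref{lem:net}(a), \ref{lem:roots} and \ref{lem:harnack}, the sheet through $x$ has partial derivatives bounded by $2$ on a ball of radius $\rho/L$ about $x_I$, where $L=\poly(n)$. If $\eta\le1/L$, then by Lemma~\ref{lem:net}(b) this sheet meets $Y_I$ within $C\eta\rho$ of $x$. Since $\eta\rho\ge2^{-\poly(n)}$, the induction hypothesis gives a point $z$ with
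\[
|z-x|\le C\eta\rho,\qquad z(t):=\psi_t(z)\in Y_I\ \text{ for all }t.
\]
Moreover $|z(t)|\le|\gamma(t)|+2|z-x_0|\le2^{\poly(n)}$.

By Lemma~\ref{lem:net}(c), after shrinking the radius we have $|\Delta_I(z(t)_I+b)|\ge|\Delta_I(x_I)|/3$ for $|b|\le\rho$. Write points of $\C^d$ as $(b,y)\in\C^I\times\C^{I^c}$. The points of $X$ over $z(t)_I+b$ are then
\[
z(t)+(b,f(t,b)),
\]
where $f$ ranges over finitely many holomorphic maps, which we again call sheets. Since $z(t)\in X$, one of them satisfies $f^0(t,0)=0$ for all $t$.

By Lemma~\ref{lem:roots}, the entries of every $D_bf$ and the coordinates of every difference of two sheets are $\poly(n)$-tame. This polynomial does not depend on $\eta$. We enlarge $L=\poly(n)$, shrink the radius and apply Lemma~\ref{lem:harnack}. For $|b|\le\sigma:=\rho/L$, all these functions then differ from their values at $(t,b)=(0,0)$ by a relative error that is as small a constant as we wish. We now fix $\eta=c/L$ with $c$ small.

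Let $f$ be the sheet through $x$, and put $S=D_bf(0,x_I-z_I)$. Then $\|S\|\le C$, and $\|D_bf-S\|$ is bounded by a small constant. Comparing $f$ with $f^0$ gives the key estimate
\begin{equation}\label{eq:drift}
|f(t,0)|=|f(t,0)-f^0(t,0)|\le2|f(0,0)|\le C\eta\rho.
\end{equation}

\medskip\noindent\emph{Step 4: The correction.}
The vectors $(-S^*w,w)$ form the Hermitian orthogonal complement of $T_xX$. Write $\psi_t(x)-z(t)=(b_t,y_t)$. This vector has norm at most $C\eta\rho$. For $|w|\le c_1\sigma$, with $c_1$ a small constant, put
\[
\Gamma_t(w)=y_t+w-f(t,b_t-S^*w).
\]
The derivative of $\Gamma_t$ is within $\frac12$ of the matrix $\id+SS^*\ge\id$. By \eqref{eq:drift}, $|\Gamma_t(0)|\le C\eta\rho\le c_1\sigma/2$. Hence $w\mapsto w-(\id+SS^*)^{-1}\Gamma_t(w)$ is a $\frac12$-contraction of the ball $|w|\le c_1\sigma$. Its fixed point $w_t$ is holomorphic in $t$, and $w_0=0$. The vector $\nu_t(x)=(-S^*w_t,w_t)$ satisfies
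\begin{equation}\label{eq:nu}
\psi_t(x)+\nu_t(x)\in X,\qquad|\nu_t(x)|\le C|\Gamma_t(0)|\le C\eta\rho(x).
\end{equation}
By the implicit function theorem, $\nu_t(x)$ is the only holomorphic germ that is orthogonal to $T_xX$, vanishes at $t=0$ and satisfies the first condition in \eqref{eq:nu}. It is therefore independent of $I$ and $z$, and is compatible with conjugation.

\medskip\noindent\emph{Step 5: The correction is Lipschitz.}
Let $\tilde x$ be another good point. We claim that
\begin{equation}\label{eq:lip}
|\nu_t(x)-\nu_t(\tilde x)|\le C|x-\tilde x|.
\end{equation}
If $|x-\tilde x|\ge\eta\max\{\rho(x),\rho(\tilde x)\}$, this follows from \eqref{eq:nu}. By symmetry we may thus assume that $|x-\tilde x|<\eta\rho(x)$. Then $\tilde x$ lies on one of the sheets $\tilde f$ of Step 3, possibly $f$ itself. At $(0,\tilde x_I-z_I)$ the two sheets differ by at most $C|x-\tilde x|$. By Step 3 and the Cauchy estimates,
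\[
|f-\tilde f|+\sigma\|D_bf-D_b\tilde f\|+\sigma\|S-\tilde S\|\le C|x-\tilde x|\qquad(|b|\le\sigma/2),
\]
where $\tilde S=D_b\tilde f(0,\tilde x_I-z_I)$. So Step 4 applies to $\tilde x$ in the same coordinates, and by uniqueness it produces $\nu_t(\tilde x)$. The corresponding map satisfies $|\Gamma_t-\tilde\Gamma_t|\le C|x-\tilde x|$. Hence $|w_t-\tilde w_t|\le2|\Gamma_t(\tilde w_t)|\le C|x-\tilde x|$, which proves \eqref{eq:lip}.

We also claim that $|\nu_t(x)|\le C|x-x_0|$. By \eqref{eq:nu} we may assume that $|x-x_0|<\eta\rho$. Write $\gamma(t)-z(t)=\psi_t(x_0)-\psi_t(z)=(b'_t,y'_t)$. The $i$-th coordinate of $y'_t-f(t,b'_t)$ is the difference between $\gamma_i(t)$ and a root of $R_{I,i}(\gamma(t)_I,\cdot)$. Since $|R_{I,i}\circ\gamma|\ge2^{-\poly(n,M)}$, this coordinate is $\poly(n,M)$-tame. After shrinking the radius, Lemma~\ref{lem:harnack} gives
\[
|y'_t-f(t,b'_t)|\le2|y'_0-f(0,b'_0)|\le C|x-x_0|.
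\]
As $|\psi_t(x)-\gamma(t)|\le2|x-x_0|$, we obtain $|\Gamma_t(0)|\le C|x-x_0|$. The claim follows from \eqref{eq:nu}.

Finally, note that $x_0\notin X$, and set $\nu_t(x_0)=0$. Extend $\nu_t$ from the good points and $x_0$ to $\C^d$, and put $\varphi_t=\psi_t+\nu_t$. This is a motion of radius $1/\poly(n,M)$ that follows $\gamma$. Near a good point $x\in X_k$ the sets $X$ and $X_k$ coincide. So $\varphi_t(x)\in X_k$ for small $t$, and by analytic continuation for all $t$. Step 1 completes the induction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:motion}]
By Proposition~\ref{prop:eff}(b) and (c), there is $n_1=\poly(n)$ such that
\[
Z=\{x\in[-2,2]^d:|P^\sharp(x)|<2^{-n_1}\}
\]
has measure at most $2^{-n}$. Apply Lemma~\ref{lem:net} with $\Delta=P$ and $\eta=\frac14$, and then Proposition~\ref{prop:ind} to the hypersurface $\{\Psi=0\}$, both with sufficiently large size parameters $\poly(n)$. For $x\in[-2,2]^d\setminus Z$ we obtain a point $z$ within $\rho(x)/2$ of $x$ such that $\Psi(\varphi_t(z))=0$ for all $t$. Since $|\varphi_t(x)-\varphi_t(z)|\le\rho(x)$, Lemma~\ref{lem:net}(c) gives $|P(\varphi_t(x))|\ge|P(x)|/3\ge2^{-\poly(n)}$ after the radius is shrunk once more.
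\end{proof}

\section{Finite-Dimensional Approximations}

We now construct the cubature and the surrogate spaces. Both use the following covering.

\begin{lemma}\label{lem:charts}
Let $k$ be bounded and let $Q\in\Q[x_1,\dots,x_k]$ be nonzero and of size $n$. In time $\poly(n,M)$ one can compute a list of semialgebraic maps $\gamma:[-1,1]^k\to[-1,1]^k$ with the following properties. They are analytic diffeomorphisms onto their images. The images have disjoint interiors and cover the cube up to measure $2^{-M}$. Each $\gamma$ extends holomorphically to the polydisc of radius $4$, where $|\gamma_i|\le4$ and $|Q\circ\gamma|\ge2^{-\poly(n,M)}$.
\end{lemma}

\begin{corollary}\label{cor:cub}
In a bounded number of variables, the integral of a bounded semialgebraic function of size $n$ with bounded support can be computed to accuracy $2^{-N}$ in time $\poly(n,N)$.
\end{corollary}

Both statements are proved in Appendix~\ref{app:B}. Next we show that $u^*$ is close to a polynomial in each chart.

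\begin{proposition}\label{prop:approx}
Given a semialgebraic forward problem of size $n$ and a number $N$, one can compute in time $\poly(n,N)$ semialgebraic functions $e_1,\dots,e_k:\R^d\to\R^m$, bounded by $1$ and supported in $[-1,1]^d$, such that
\[
\Big\|u^*-\sum_i\theta_ie_i\Big\|_{L^2}\le2^{-N}\qquad\text{for some }\theta\in\R^k\text{ with }|\theta|\le2^{\poly(n,N)}.
\]
\end{proposition}

\begin{proof}
Let $N_1=\poly(n,N)$ and $\Lambda=\poly(n)$ be large, as required below. Take $K$ from Lemma~\ref{lem:stab} for these values, and put $\eps=2^{-K-2}$.

\medskip\noindent\emph{Step 1: Charts and motions.}
Let $g$ range over the coefficients of $\cL$ and the indicator functions of $\Omega_{\eps/2}$ and $\Omega_{2\eps}$. The graph of $g$ lies in the zero set of the product $R_g(x,T)$ of the nonzero polynomials in its description. Let $P$ be a nonconstant common discriminant of all $R_g$. Over a real path in $\{P\ne0\}$, each of these polynomials has constant sign along each real root of $R_g$. Hence $g$ coincides with a single root along the path.

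Apply Theorem~\ref{thm:motion} to $P$, with a size parameter $\poly(n,N)$ so large that $|Z|\le c\eps^d/\Lambda$. Apply Lemma~\ref{lem:charts} to the resulting $Q$. By Lemma~\ref{lem:cut}, we can arrange that $u^*$ has $L^2$-norm at most $2^{-N-2}$ on the uncovered set.

Fix a chart $\gamma$ and a point $t_0\in[-1,1]^d$, and put $x_0=\gamma(t_0)$. The map $\gamma(t_0+\cdot)$ is followed by a motion $\varphi$ of radius $1/\poly(n,N)$. For $x\in[-2,2]^d\setminus Z$, Lemma~\ref{lem:roots} extends $g(\varphi_t(x))$ from real $t$ to a $\poly(n,N)$-tame holomorphic function $g_t(x)$. For $x\in Z$ we set $g_t(x)=g(x)$. Given $\eps_0=1/\poly(n)$, Lemma~\ref{lem:harnack} provides $r=1/\poly(n,N)$ such that
\begin{equation}\label{eq:small}
|g_t-g|\le\eps_0|g|,\qquad|D\varphi_t-I|\le\eps_0,\qquad|\varphi_t(x_0)-x_0|\le\eps_0\qquad(t\in B_r).
\end{equation}
Here $D\varphi_t$ is the derivative of the restriction to $\R^d$. The Cauchy estimates for the Taylor coefficients in $t$ show that $g_t$ and $D\varphi_t$ are holomorphic with values in $L^\infty$.

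For real $t$, the map $\varphi_t$ is a $2$-bi-Lipschitz homeomorphism of $\R^d$, and
\begin{equation}\label{eq:incl}
\Omega_{4\eps}\subseteq\varphi_t(\Omega_\eps)\subseteq\Omega.
\end{equation}
To see this, let $x\in[-\frac32,\frac32]^d$ and choose $\tilde x\notin Z$ within $\eps/8$ of $x$. The two indicator functions take the same values at $\tilde x$ and $\varphi_t(\tilde x)$. If $x\in\Omega_\eps$, then $\varphi_t(\tilde x)\in\Omega_{\eps/2}$, so $\varphi_t(x)\in\Omega$. If $\varphi_t(x)\in\Omega_{4\eps}$, then $\tilde x\in\Omega_{2\eps}$, so $x\in\Omega_\eps$. Finally, $\varphi_t^{-1}(\Omega)\subseteq[-\frac32,\frac32]^d$ by \eqref{eq:small}.

\medskip\noindent\emph{Step 2: The pulled-back loss.}
On $H^1_0(\Omega_\eps;\C^m)$ define, with complex bilinear products,
\[
\cL_t[v]=\int_{\Omega_\eps}\Big(\tfrac12A_tJ_tv\cdot J_tv+W_t(x,v)-F_t\cdot J_tv\Big)\det D\varphi_t\,dx,\qquad J_tv=\big(v,\nabla v\,(D\varphi_t)^{-1}\big).
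\]
This is a polynomial in $v$ whose multilinear coefficients are holomorphic in $t$. They differ from those of $\cL_0$ by at most $\poly(n)\eps_0$ in norm.

Let $U_0$ be the real minimizer of $\cL_0$. Both $U_0$ and the inverse of the Hessian $\cL_0''[U_0]$ have norm at most $\poly(n)$. If $\eps_0=1/\poly(n)$ is small enough, then
\[
v\longmapsto v-\cL_0''[U_0]^{-1}\cL_t'[v]
\]
is a contraction of a complex ball of radius $1/\poly(n)$ about $U_0$. Its fixed point $U_t$ is a critical point of $\cL_t$. It is holomorphic in $t\in B_r$, real for real $t$, and of norm at most $\poly(n)$.

Let $t$ be real. By a change of variables, $U_t\circ\varphi_t^{-1}$ is a critical point of the functional on $\varphi_t(\Omega_\eps)$ with coefficients $g_t\circ\varphi_t^{-1}$. These equal the coefficients of $\cL$ outside $\varphi_t(Z)$. The quadratic part is coercive by \eqref{eq:small} and the Poincar\'e inequality. In view of \eqref{eq:incl}, Lemma~\ref{lem:stab} gives
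\begin{equation}\label{eq:close}
\|U_t-u^*\circ\varphi_t\|_{L^2(\R^d)}\le C2^{-N_1}.
\end{equation}

\medskip\noindent\emph{Step 3: Polynomial approximation.}
For $s>0$, let $a(t)$ be the mean of $U_t$ over the real ball $B(x_0,s)$. This function is holomorphic on $B_r$ and bounded by $\poly(n)s^{-d/2}$. For real $t$ put $y=\gamma(t_0+t)$. Since $\varphi_t$ maps $B(x_0,s)$ into $B(y,2s)$, estimate \eqref{eq:close} yields
\begin{equation}\label{eq:avg}
|a(t)-u^*(y)|\le Cs^{-d/2}2^{-N_1}+Cs^{-d}\int_{|h|<2s}|u^*(y+h)-u^*(y)|\,dh.
\end{equation}
The last term depends only on $y$, and its norm in $L^2(\R^d)$ is at most $Cs\|\nabla u^*\|_{L^2}$. Choose $s=2^{-N}/\poly(n)$, and then $N_1$, so that the right-hand side of \eqref{eq:avg} has norm at most $2^{-N-2}$ in $L^2([-1,1]^d)$. These choices do not depend on the charts.

Divide each parameter cube into equal subcubes of side about $cr$, and apply the above with $t_0$ the center of each subcube. On the subcube, the Taylor polynomial of $a$ of degree $\poly(n,N)$ has error at most $2^{-N-2-d}$. In coordinates that rescale the subcube to $[-1,1]^d$, its coefficients are at most $2^{\poly(n,N)}$. Take as $e_i$ the monomials in these coordinates, composed with $\gamma^{-1}$, extended by zero and multiplied by the unit vectors of $\R^m$. There are polynomially many, and Proposition~\ref{prop:eff}(a) computes their descriptions.
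\end{proof}

\section{Complexity of PDE Solutions}

We can now state and prove the main result.

\begin{theorem}\label{thm:main}
Fix $d,m,q$ with $(d-2)q<2d$. There is an algorithm that, given a semialgebraic forward problem of size $n$ and a number $N$, runs in time $\poly(n,N)$ and returns
\begin{enumerate}
\item[(a)] a rational number within $2^{-N}$ of $\cL[u^*]$;
\item[(b)] a description of a function $\hat u\in H^1_0(\Omega;\R^m)$ with
\[
\|\hat u-u^*\|_{H^1}\le2^{-N},\qquad\Lip\hat u\le2^{\poly(n,N)}.
\]
\end{enumerate}
From this description, the value of $\hat u$ at a rational point and its mean over a rational box can be computed to accuracy $2^{-N'}$ in time polynomial in $n$, $N$, $N'$ and the size of the point or box.
\end{theorem}

\begin{proof}
Let $N_1=\poly(n,N)$ be large. We first build a conforming surrogate space. Take $\chi$ from Lemma~\ref{lem:cut} for accuracy $2^{-N_1}$, and put
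\[
\varrho_h(x)=h^{-d}\prod_{i=1}^d(1-|x_i|/h)_+,\qquad Tv=\chi\cdot(\varrho_h*v).
\]
By the last statement of Lemma~\ref{lem:stab}, there is $h=2^{-\poly(n,N)}$ with $\|Tu^*-u^*\|_{H^1}\le2\cdot2^{-N_1}$. The operator $T:L^2\to H^1_0(\Omega)$ has norm at most $2^{\poly(n,N)}$. Apply Proposition~\ref{prop:approx} with a correspondingly higher accuracy, and define
\[
\hat u_\theta=\sum_{i=1}^k\theta_i\,Te_i.
\]
Then $\|\hat u_{\theta^\circ}-u^*\|_{H^1}\le3\cdot2^{-N_1}$ for some $\theta^\circ$ with $|\theta^\circ|\le2^K$, where $K=\poly(n,N)$.

The functions $Te_i$ may be almost linearly dependent, so we regularize. Put $\lambda=2^{-2K-2N_1}$ and let $\mathbb G$ be their Gram matrix in $H^1$. Consider the explicit Euler gradient flow
\begin{equation}\label{eq:flow}
\theta^0=0,\qquad\theta^{j+1}=\theta^j-\tau(\mathbb G+\lambda I)^{-1}\big(\nabla_\theta\cL[\hat u_{\theta^j}]+\lambda\theta^j\big).
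\end{equation}
To analyze it, let $\mathcal J(v,y)=\cL[v]+\frac12|y|^2$ on $H^1_0\times\R^k$. Its minimizer is $z^*=(u^*,0)$. Let $\Pi$ be the orthogonal projection onto the subspace $\{(\hat u_\theta,\sqrt\lambda\,\theta):\theta\in\R^k\}$. Then $\|\Pi z^*-z^*\|\le4\cdot2^{-N_1}$. In terms of $z_j=(\hat u_{\theta^j},\sqrt\lambda\,\theta^j)$, iteration \eqref{eq:flow} reads
\[
z_{j+1}=\Pi\big(z_j-\tau\nabla\mathcal J(z_j)\big).
\]
On the ball of radius $\|u^*\|_{H^1}+1$ about $z^*$, the Hessian of $\mathcal J$ lies between $\mu=1/\poly(n)$ and $\Lambda=\poly(n)$. Take $\tau=1/\Lambda$ and allow an error of norm $2^{-N_1}$ in each step. As long as $z_j$ is in this ball,
\[
\|z_{j+1}-z^*\|\le(1-\mu/\Lambda)\|z_j-z^*\|+5\cdot2^{-N_1}.
\]
Thus the iterates stay in the ball, and after $\poly(n,N)$ steps the error is at most $\poly(n)2^{-N_1}$. The last iterate gives $\hat u$, and $\cL[\hat u]$ gives (a).

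It remains to bound the cost of a step. The map $\theta\mapsto\cL[\hat u_\theta]$ is a polynomial of degree at most $q$ in $k=\poly(n,N)$ variables. Write out the convolutions, placing derivatives on $\chi$ and $\varrho_h$. Each coefficient of this polynomial, and each entry of $\mathbb G$, becomes the integral of a bounded semialgebraic function of size $\poly(n,N)$ in at most $(q+1)d$ variables. Corollary~\ref{cor:cub} computes these integrals. They are bounded by $2^{\poly(n,N)}$, and so are $|\theta^j|$ and $\|(\mathbb G+\lambda I)^{-1}\|$. Hence arithmetic with $\poly(n,N)$ bits achieves the allowed error.

The Lipschitz bound follows from the bounds on $\theta^j$, $\chi$ and $h$. Values and means of $\hat u$ are again given by Corollary~\ref{cor:cub}.
\end{proof}

\subsection{Scope of the Result}

\begin{remark}[The dimension]
The running time cannot also be polynomial in $d$, unless $FP=\#P$. Given a Boolean formula in $d$ variables, let $\Omega$ consist of the points of $(-1,1)^d$ with nonzero coordinates whose sign vector satisfies the formula. The minimum of $\int_\Omega(\frac12|\nabla v|^2-v)$ is the number of satisfying assignments times the minimum for one unit cube. A product of sines shows that the latter has modulus at least $2^{-O(d)}$. Thus $O(d)$ bits of the two minima determine the count.
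\end{remark}

\begin{remark}[The representation]
For a fixed problem, Theorem~\ref{thm:main} gives a polynomial-time computable sequence of Lipschitz functions that converges exponentially in $H^1$. This corresponds to the notion of polynomial time in \cite{SBK} without the requirement that the approximants be polynomials. We do not claim uniform convergence up to the boundary.
\end{remark}

\section{Complexity of PDE Solutions: Examples}

\subsection{The Poisson Equation}

\begin{corollary}\label{cor:poisson}
Fix $d$. Let $\Omega\subseteq(-1,1)^d$ be open and semialgebraic, and let $u$ solve \eqref{eq:poisson}.
\begin{enumerate}
\item[(a)] Let $f$ be bounded and $g$ be Lipschitz on $[-1,1]^d$, both semialgebraic. For rational $x\in\Omega$, the value $u(x)$ can be computed to accuracy $2^{-N}$ in time polynomial in $N$ and the sizes of $\Omega,f,g,x$.
\item[(b)] Let $f\in L^2((-1,1)^d)$ and $g\in H^1((-1,1)^d)$. Suppose that rational polynomials within $2^{-N}$ of them in these norms can be computed in time polynomial in $N$. Then $u$ can be approximated to accuracy $2^{-N}$ in $H^1(\Omega)$ in time polynomial in $N$ and the size of $\Omega$.
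\end{enumerate}
\end{corollary}

\begin{proof}
In (a), the function $u-g$ minimizes \eqref{eq:loss} with $AJv\cdot Jv=|\nabla v|^2$, $W=0$ and $F=(f,-\nabla g)$. Let $n$ be the total size of the input. By Proposition~\ref{prop:eff}(b), $|F|\le2^{\poly(n)}$. By linearity we may scale $F$ so that $\kappa=1$, at the cost of $\poly(n)$ further bits. So Theorem~\ref{thm:main} applies.

Also $\dist(x,\partial\Omega)\ge2^{-\poly(n)}$. The interior gradient estimate gives $|\nabla u|\le2^{\poly(n)}$ on the ball about $x$ of half this radius. Hence $u(x)$ is within $2^{-N-1}$ of the mean of $u$ over a cube of side $2^{-N-\poly(n)}$. Theorem~\ref{thm:main} and Corollary~\ref{cor:cub} compute this mean.

For (b), the solution in $H^1(\Omega)$ depends on $(f,g)\in L^2\times H^1$ with Lipschitz constant at most $C$. We apply Theorem~\ref{thm:main} as above to the approximating polynomials.
\end{proof}

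For example, let $\Omega$ be a square, $f=1$ and $g=0$. The solution is not $C^2$ at the corners, so polynomials do not converge to it exponentially in their degree. For this domain, $hp$ methods \cite{BG} already overcome the resulting blowup. Corollary~\ref{cor:poisson} shows that it can be overcome on every bounded semialgebraic domain, by one algorithm for each dimension.

\subsection{Elasticity and a Semilinear Equation}

Consider a clamped elastic body made of several materials with semialgebraic interfaces. Its energy density is a bounded quadratic form that dominates $|\operatorname{sym}\nabla v|^2/\kappa$. Adding
\[
\frac1{2\kappa}\Big((\operatorname{div}v)^2-\operatorname{tr}\big((\nabla v)^2\big)\Big)
\]
does not change the integral on $H^1_0$, and makes the density at least $|\nabla v|^2/(2\kappa)$. Hence Theorem~\ref{thm:main} applies with $m=d$.

For $d\in\{2,3\}$, the choice $W(x,v)=v^4/4$ covers $-\Delta u+u^3=f$ with zero boundary values and semialgebraic $f$. The running time is then also polynomial in $\sup|f|$.

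\section{Conclusion}

In fixed dimension, the elliptic Dirichlet problems of Definition~\ref{def:problem} can be solved in time polynomial in the number of requested bits and in the size of the problem, including its geometry. For this class, a loss of regularity obstructs fast approximation by polynomials but does not obstruct fast computation. A discrete gradient flow is still sufficient, provided that its surrogate space is adapted to the geometry.

The result has several limitations. The degree of the polynomial time bound is large, and we have not tried to make the method practical. The bound is polynomial in $\kappa$ and in the degrees, not in their logarithms. Neumann conditions, quasilinear equations and first-order equations such as the Eikonal equation are not covered. Since Theorem~\ref{thm:motion} does not depend on the equation, it may be useful for some of these problems as well.

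\appendix

\section{Proofs of the Stability Estimates}\label{app:A}

\begin{proof}[Proof of Lemma~\ref{lem:cut}]
Write $u=u^*$. Since $q$ is subcritical, $\partial_zW(x,u)$ has norm at most $\poly(n)$ in some $L^a$ with $a>2d/(d+2)$. Solving a Poisson equation in a ball expresses it as a divergence. Thus there are $p_1>2$, depending only on $d$ and $q$, and a field $\hat F$ with
\begin{equation}\label{eq:lin}
\int AJu\cdot Jv=\int\hat F\cdot Jv\quad(v\in H^1_0(\Omega)),\qquad\|\hat F\|_{L^{p_1}}+\|u\|_{L^{p_1}}\le\poly(n).
\end{equation}

\medskip\noindent\emph{Step 1: A Hardy inequality.}
For $x\in\partial\Omega$, call $(x,r)$ \emph{thick} if some coordinate projection of $\partial\Omega\cap B(x,r/2)$ to $\R^{d-1}$ contains a ball of radius $c_0r$. Here $c_0$ is a small rational constant depending only on $d$. Let $S$ be the set of limits of points $x_k\in\partial\Omega$ such that $(x_k,r_k)$ is not thick for some $r_k\to0$. It is compact and semialgebraic of size $\poly(n)$.

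We claim that $\dim S\le d-3$. Take a semialgebraic Whitney stratification of $\partial\Omega$. Every stratum of dimension $d-2$ is adjacent to one of dimension $d-1$. By Paw\l ucki's theorem \cite{Paw}, the union of such a Whitney pair is locally a finite union of $C^1$ manifolds with boundary. Near any point of these strata, all pairs $(x,r)$ with small $r$ are therefore thick. This proves the claim. In particular, $S$ is empty if $d=2$.

Put $\delta_S=\min\{1,\dist(\cdot,S)\}$, so that $\delta\le\delta_S$. By Proposition~\ref{prop:eff}(c), the mean of $V=\dist(\cdot,S)^{-2}$ to the power $5/4$ over any ball of radius $r$ is at most $\poly(n)r^{-5/2}$. For $d\ge3$, the Fefferman--Phong inequality \cite{Fef} turns this bound into $\int V|v|^2\le\poly(n)\int|\nabla v|^2$. Together with the Poincar\'e inequality, we obtain in all dimensions
\[
\|v/\delta_S\|_{L^2}\le\poly(n)\|\nabla v\|_{L^2}\qquad(v\in H^1_0(\Omega)).
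\]

Let $s=2^{-M}$, with $M$ to be chosen. By compactness and Proposition~\ref{prop:eff}(b), there is $r_0=2^{-\poly(n,M)}\le s^2/2$ such that $(x,r)$ is thick whenever $x\in\partial\Omega$, $\delta_S(x)\ge s^2/2$ and $r\le2r_0$. Put
\[
G=\{y\in\Omega:\delta_S(y)\ge s^2,\ \delta(y)\le r_0\}.
\]
For $y\in G$, let $x$ be a nearest boundary point, and put $r=2\delta(y)$ and $B=B(x,r)$. Then $(x,r)$ is thick. A function $v\in C_c^\infty(\Omega)$ has a zero on each member of a family of parallel chords that fill a fixed fraction of $B$. Integration along these chords and the Poincar\'e inequality show that its mean satisfies $|v_B|\le Cr|B|^{-1}\int_B|\nabla v|$. Also $|v(y)-v_B|\le Cr\,\mathcal M|\nabla v|(y)$, where $\mathcal M$ is the Hardy--Littlewood maximal operator. Hence $|v|/\delta\le C\mathcal M|\nabla v|$ on $G$. Since $\mathcal M$ is bounded on $L^2$,
\begin{equation}\label{eq:hardy}
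\|Hv\|_{L^2}\le\poly(n)\|\nabla v\|_{L^2}\quad(v\in H^1_0(\Omega)),\qquad H:=\frac1{\delta_S}+\frac{\mathbf 1_G}{\delta}.
\end{equation}
The constant does not depend on $M$.

\medskip\noindent\emph{Step 2: The cutoff.}
On $\Omega$ define the Lipschitz function
\[
\omega_0=\min\Big\{\frac1s,\ \max\Big\{\frac1{\delta_S},\ \min\Big\{\frac{\delta_S}{s^2},\frac{r_0}{\delta}\Big\}\Big\}\Big\}.
\]
We have $1\le\omega_0\le1/\delta$ and $|\nabla\omega_0|\le H\omega_0$ almost everywhere. Moreover $\omega_0=1/s$ wherever $\delta\le r_0s$.

Let $\omega=\omega_0^\beta$, $w=\omega u$ and $e=(0,w\otimes\nabla\omega/\omega)$. Testing \eqref{eq:lin} with $\omega^2u$ gives
\[
\int AJw\cdot Jw-\int Ae\cdot e=\int\omega\hat F\cdot(Jw+e).
\]
By \eqref{eq:hardy}, $\|e\|_{L^2}\le\beta\poly(n)\|\nabla w\|_{L^2}$. So for a small $\beta=1/\poly(n)$, the second term on the left can be absorbed. Proposition~\ref{prop:eff}(c) gives $\int_\Omega\delta^{-1/2}\le\poly(n)$, and H\"older's inequality then gives $\|\omega\hat F\|_{L^2}\le\poly(n)$. Consequently
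\[
\|\omega Ju\|_{L^2}+\|\omega Hu\|_{L^2}\le\poly(n).
\]
Set $\chi=\min\{1,2-2s\omega_0\}$ in $\Omega$ and $\chi=0$ elsewhere. This function is semialgebraic of size $\poly(n,M)$, vanishes where $\delta\le r_0s$, and satisfies $|\nabla\chi|\le2H$. Where $\chi\ne1$ in $\Omega$, we have $\omega\ge(2s)^{-\beta}$. Hence
\[
\|(1-\chi)u\|_{H^1}\le\poly(n)\,s^\beta\le2^{-N-1}
\]
for a suitable $M=\poly(n,N)$. Also $\Lip\chi\le4/(r_0s)$.

\medskip\noindent\emph{Step 3: Small sets.}
We use the argument of Meyers \cite{Mey} on the torus $\R^d/4\mathbb Z^d$. Let $A_1$ be the block of $A$ that acts on gradients, and choose $\kappa_1=C\kappa$ with $\kappa_1^{-1}\le A_1\le\kappa_1$. Testing \eqref{eq:lin} with $\chi v$ shows that
\[
\operatorname{div}\big(A_1\nabla(\chi u)\big)=\operatorname{div}G_1+G_0,\qquad\|G_1\|_{L^{p_1}}+\|G_0\|_{L^2}\le2^{\poly(n,N)}.
\]
The function $G_0$ has mean zero, so it is the divergence of a field in $H^1\subset L^{p_1}$. We absorb this field into $G_1$. If $\Pi_\nabla$ is the orthogonal projection onto gradients, then
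\[
\nabla(\chi u)=\Pi_\nabla\big((I-A_1/\kappa_1)\nabla(\chi u)+G_1/\kappa_1\big).
\]
By the Calder\'on--Zygmund and Riesz--Thorin theorems, $\Pi_\nabla$ has norm at most $1+C(p-2)$ on $L^p$ for $2\le p\le p_1$. Since $\|I-A_1/\kappa_1\|\le1-\kappa_1^{-2}$, the Neumann series converges in both $L^2$ and $L^p$ for $p=2+c/\kappa_1^2$. Thus $\|J(\chi u)\|_{L^p}\le2^{\poly(n,N)}$, and
\[
\|Ju\|_{L^2(E)}\le2^{-N-1}+2^{\poly(n,N)}|E|^{1/2-1/p}.
\]
As $1/2-1/p\ge1/\poly(n)$, this proves the last statement.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stab}]
Write $u=u^*$ and $W'=\partial_zW$. Take $\chi$ from Lemma~\ref{lem:cut} for an accuracy $2^{-N_1}$. If $K$ is large, then $w=\tilde u-\chi u$ belongs to $H^1_0(D)\subseteq H^1_0(\Omega)$. We test both Euler--Lagrange equations with $w$ and subtract:
\begin{align*}
\int\tilde AJw\cdot Jw+\int\big(W'(\tilde u)-W'(\chi u)\big)\cdot w
={}&\int\tilde AJ((1-\chi)u)\cdot Jw+\int\big(W'(u)-W'(\chi u)\big)\cdot w\\
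&+\int\big((A-\tilde A)Ju+\tilde F-F\big)\cdot Jw+\int(W'-\tilde W')(\tilde u)\cdot w.
\end{align*}
By convexity of $W$, the left-hand side is at least $\Lambda^{-1}\|w\|_{H^1}^2$. The first two terms on the right are at most $\poly(n,\Lambda)2^{-N_1}\|w\|_{H^1}$.

The differences of the coefficients exceed $2^{-K/2}$ only on a set of measure at most $C2^{-K/2}$. For $K=\poly(n,\Lambda,N_1)$, the last two terms therefore satisfy the same bound. Here we use the last statement of Lemma~\ref{lem:cut} for the term containing $Ju$. For the term containing $\tilde W$ we use the H\"older and Sobolev inequalities and the subcriticality of $q$. Choosing $N_1$ large proves the first assertion.

For the second assertion, let $u_1$ minimize $\cL$ on $H^1_0(\Omega_\eps)$, where $\eps=2^{-K-1}$. For $|h|\le\eps/2$, the function $u_1(\cdot+h)$ solves the problem with translated coefficients on $\Omega_\eps-h$. This set lies between $\Omega_{2\eps}$ and $\Omega$. On each coordinate line, each coefficient has at most $\poly(n)$ intervals of monotonicity. Translation thus changes it by at most $\poly(n)|h|$ in $L^1$. By the first assertion with $N+1$ in place of $N$, both $u_1$ and $u_1(\cdot+h)$ are within $2^{-N-1}$ of $u$ when $|h|\le2^{-\poly(n,N)}$. The claim follows.
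\end{proof}

\section{Proofs of the Covering and Cubature Results}\label{app:B}

\begin{proof}[Proof of Lemma~\ref{lem:charts}]
We use induction on $k$, the case $k=0$ being trivial. Write $x=(b,T)$ and let $a(b)$ be the leading coefficient of $Q$ in $T$. Put
\[
Q_1=(T^2-1)Q,\qquad R(b,T)=\operatorname{Res}_Y\big(Q_1(b,Y),Q_1(b,2T-Y)\big).
\]
Where $a\ne0$, the roots of $R$ are the averages of two roots of $Q_1$. They include the roots of $Q_1$ and, for real $b$, their real parts.

Let $\Delta$ be a discriminant of $R$, and apply the induction hypothesis to $a\Delta$ with accuracy $2^{-M-2}$. Divide each parameter cube into $\poly(n,M)$ equal subcubes and rescale. By Lemmas~\ref{lem:roots} and \ref{lem:harnack}, we can arrange that each difference of roots of $R$ is $\poly(n,M)$-tame and varies by a relative error at most $1/100$ on the polydisc of radius $4$.

Let $\gamma'$ be one of these charts. The roots of $R$ are distinct along $\gamma'$, so the real ones remain real and ordered on the real cube. Let $\alpha<\beta$ be consecutive real roots in $[-1,1]$. A cylindrical decomposition supplies formulas for them. Divide $[2^{-M-k-2},1-2^{-M-k-2}]$ into $O(M+1)$ rational intervals, each of length at most $1/100$ of its distance to $\{0,1\}$. For the increasing affine parametrization $s(t_k)$ of such an interval by $[-1,1]$, define
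\[
\gamma(t',t_k)=\big(\gamma'(t'),\ \alpha(t')+s(t_k)(\beta(t')-\alpha(t'))\big).
\]
Since $\pm1$ are roots of $R$, these maps have the required covering properties.

Let $\zeta$ be a root of $Q_1$. At $t=0$ its real part is not in $(\alpha,\beta)$. Suppose that it is at most $\alpha$; the other case is symmetric. In the sum
\[
\gamma_k-\zeta=(\alpha-\zeta)+s(\beta-\alpha),
\]
the first term has nonnegative real part at $t=0$ and the second is positive. So at $t=0$ the modulus of the sum is at least that of either term. On the polydisc, each term varies by a relative error at most $1/10$. Hence
\[
|\gamma_k-\zeta|\ge\tfrac12s(0)\big(\beta(0)-\alpha(0)\big)\ge2^{-\poly(n,M)}.
\]
Multiplying over the roots of $Q$ and by $a$ gives the lower bound for $Q\circ\gamma$. The choice $\zeta=-1$ also gives $|\gamma_k|\le4$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cub}]
The function and its support are bounded by $2^{\poly(n)}$. We pass to the subgraphs of its positive and negative parts and rescale. It then suffices to compute the volume of a semialgebraic set $E\subseteq[-1,1]^k$. Apply Lemma~\ref{lem:charts} to the product of its nonzero defining polynomials. Each chart image is contained in $E$ or disjoint from it, and we can decide which.

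The volume of an image is $|\int\det D\gamma|$. Since $\gamma$ is bounded and holomorphic on the polydisc of radius $4$, its tensor Chebyshev interpolants converge geometrically in $C^1$. Degree $\poly(n,N)$ is therefore enough. We compute the values at rational approximations of the nodes by Proposition~\ref{prop:eff}(b), round the coefficients of the interpolant, and integrate its Jacobian determinant exactly.
\end{proof}

\begin{thebibliography}{99}

\bibitem{SBK} J. E. Suarez Cardona, H. Boche, G. Kutyniok. A variational framework for the complexity of PDE solutions. arXiv preprint, October 2025.

\bibitem{Ko} K.-I Ko. \emph{Complexity Theory of Real Functions}. Birkh\"auser, 1991.

\bibitem{KSZ} A. Kawamura, F. Steinberg, M. Ziegler. On the computational complexity of the Dirichlet problem for Poisson's equation. \emph{Math. Structures Comput. Sci.} 27 (2017).

\bibitem{BBK} A. Bacho, H. Boche, G. Kutyniok. Complexity blowup for solutions of the Laplace and the diffusion equation. arXiv preprint, 2023.

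\bibitem{KPSZ} I. Koswara, G. Pogudin, S. Selivanova, M. Ziegler. Bit-complexity of classical solutions of linear evolutionary systems of partial differential equations. \emph{J. Complexity} 76 (2023).

\bibitem{BBY} I. Binder, M. Braverman, M. Yampolsky. On the computational complexity of the Riemann mapping. \emph{Ark. Mat.} 45 (2007).

\bibitem{BSZ} A. Bacho, S. Selivanova, M. Ziegler. Complexity theory for integrable functions. arXiv:2601.17078, 2026.

\bibitem{BG} I. Babu\v ska, B. Guo. The $h$-$p$ version of the finite element method for domains with curved boundaries. \emph{SIAM J. Numer. Anal.} 25 (1988).

\bibitem{CDN} M. Costabel, M. Dauge, S. Nicaise. Analytic regularity for linear elliptic systems in polygons and polyhedra. \emph{Math. Models Methods Appl. Sci.} 22 (2012).

\bibitem{SS} D. Sch\"otzau, C. Schwab. Exponential convergence of $hp$-FEM for elliptic problems in polyhedra: mixed boundary conditions and anisotropic polynomial degrees. \emph{Found. Comput. Math.} 18 (2018).

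\bibitem{HHSW} Y. He, P. Houston, C. Schwab, T. P. Wihler. Exponential convergence of $hp$-ILGFEM for semilinear elliptic boundary value problems with monomial reaction. arXiv:2404.18569, 2024.

\bibitem{Mos} T. Mostowski. Lipschitz equisingularity. \emph{Dissertationes Math.} 243 (1985).

\bibitem{Par} A. Parusi\'nski. Lipschitz stratification of subanalytic sets. \emph{Ann. Sci. \'Ecole Norm. Sup.} 27 (1994).

\bibitem{Val} G. Valette. Lipschitz triangulations. \emph{Illinois J. Math.} 49 (2005).

\bibitem{Yom} Y. Yomdin. Analytic reparametrization of semi-algebraic sets. \emph{J. Complexity} 24 (2008).

\bibitem{BN} G. Binyamini, D. Novikov. Complex cellular structures. \emph{Ann. of Math.} 190 (2019).

\bibitem{LMS} P. Lairez, M. Mezzarobba, M. Safey El Din. Computing the volume of compact semi-algebraic sets. \emph{Proc. ISSAC}, 2019.

\bibitem{Ang} S. Angenent. Nonlinear analytic semiflows. \emph{Proc. Roy. Soc. Edinburgh Sect. A} 115 (1990).

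\bibitem{CSZ} A. Cohen, C. Schwab, J. Zech. Shape holomorphy of the stationary Navier--Stokes equations. \emph{SIAM J. Math. Anal.} 50 (2018).

\bibitem{Haj} P. Haj\l asz. Pointwise Hardy inequalities. \emph{Proc. Amer. Math. Soc.} 127 (1999).

\bibitem{Dav} E. B. Davies. Sharp boundary estimates for elliptic operators. \emph{Math. Proc. Cambridge Philos. Soc.} 129 (2000).

\bibitem{BPR} S. Basu, R. Pollack, M.-F. Roy. \emph{Algorithms in Real Algebraic Geometry}. Second edition, Springer, 2006.

\bibitem{CG} A. L. Chistov, D. Yu. Grigoriev. Complexity of quantifier elimination in the theory of algebraically closed fields. \emph{Lecture Notes in Comput. Sci.} 176, Springer, 1984.

\bibitem{YC} Y. Yomdin, G. Comte. \emph{Tame Geometry with Application in Smooth Analysis}. Lecture Notes in Math. 1834, Springer, 2004.

\bibitem{Ste} E. M. Stein. \emph{Singular Integrals and Differentiability Properties of Functions}. Princeton University Press, 1970.

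\bibitem{Paw} W. Paw\l ucki. Quasi-regular boundary and Stokes' formula for a sub-analytic leaf. \emph{Lecture Notes in Math.} 1165, Springer, 1985.

\bibitem{Fef} C. Fefferman. The uncertainty principle. \emph{Bull. Amer. Math. Soc.} 9 (1983).

\bibitem{Mey} N. G. Meyers. An $L^p$-estimate for the gradient of solutions of second order elliptic divergence equations. \emph{Ann. Scuola Norm. Sup. Pisa} 17 (1963).

\end{thebibliography}
\end{document}
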